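\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Regret Proof for Adaptive Gradient Methods\\ with Clipped Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{AdaBound} and \textsc{AMSBound} confine the learning rates of \textsc{Adam} and \textsc{AMSGrad} to a shrinking interval.
The regret theorem published with \textsc{AdaBound} is false as stated, as Savarese showed.
His corrected theorem is proved by extending the original chain of estimates, with the help of a monotonicity condition on the momentum parameters.
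We replace that chain by one use of the convexity of a squared norm.
The resulting half-page proof covers every momentum schedule and gives the corrected theorem in full, with smaller constants.
It also gives the original inequality whenever the learning rates do not increase.
A few more lines show that, under the original hypotheses alone, the inequality becomes true once a term measuring the accumulated gap between the clipping bounds is added.
A one-dimensional example shows that this term has the right order.
\end{abstract}

\section{Introduction}

Neural networks are commonly trained by stochastic gradient descent (\textsc{Sgd}) or by \emph{adaptive} methods such as \textsc{Adam} \citep{adam}, which give each coordinate its own learning rate.
Adaptivity can destroy convergence even on convex problems, as \citet{reddi} showed when they introduced \textsc{AMSGrad}.
\citet{luo} proposed clipping the learning rates between two functions with a common limit, so that the method approaches \textsc{Sgd} over time.
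Their main result, Theorem~4, is a regret bound for this algorithm, \textsc{AdaBound}.

Two errors were later found in its proof.
\citet{phuong} observed that it replaces $1/(1-\beta_{1t})$ by $1/(1-\beta_1)$ in front of terms that may be negative.
\citet{savarese} observed that it treats the learning rates as non-increasing, which clipping does not ensure, and he showed that the statement itself is false.
He then gave a corrected theorem under a different condition on the bound functions.
His proof is the simplest we know for a regret bound of this form for \textsc{AdaBound}, and we take it as our benchmark.

In this paper, we give a simpler proof.
Since the printed statement is false, we do not prove it verbatim.
We prove the printed inequality, with smaller constants and no additional hypothesis, up to one explicit term that vanishes when the learning rates do not increase (Theorem~\ref{thm:main}).
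Savarese's theorem follows at full strength.
The idea is to write the momentum update as a convex combination of a plain gradient step and a small remainder, after which no separate analysis of momentum is needed.

We then use the same calculation to determine how far the printed statement is from the truth.
The excess regret is at most a multiple of the accumulated relative gap between the bounds (Theorem~\ref{thm:gap}), and it can be of that order (Theorem~\ref{thm:example}).
For the bound functions that \citet{luo} use, their inequality holds exactly as printed once the horizon is large enough.

\section{Notations and Preliminaries}
\label{sec:prelim}

\textbf{Notations}\quad
The Euclidean norm is $\|\cdot\|$, the $i$-th coordinate of $z_t\in\R^d$ is $z_{t,i}$, and $[a]_+=\max(a,0)$.
Powers, quotients, clipping and the product $\odot$ act on each coordinate.
For a vector $w$ with positive entries, let $\|z\|_w^2=\sum_i w_iz_i^2$, and let $\Pi_{\F,w}(y)$ be the point of $\F$ nearest to $y$ in this norm.

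\medskip\noindent
\textbf{Online convex programming}\quad
Let $\F\subset\R^d$ be nonempty, closed and convex, with $\|x-y\|_\infty\le D_\infty$ for $x,y\in\F$.
In round $t$ the learner picks $x_t\in\F$ and pays $f_t(x_t)$, where $f_t$ is convex and $\|\nabla f_t\|\le G_2$ on $\F$, with $G_2>0$.
The regret is
\[
R_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^*),
\]
where $x^*$ minimizes the second sum over $\F$.

\medskip\noindent
\textbf{The algorithm}\quad
Algorithm~\ref{alg} recalls \textsc{AdaBound}, with the convention $\alpha/0=\infty$.
We always assume
\[
0\le\beta_{1t}\le\beta_1<1,\qquad 0<\eta_l(t)\le\eta_u(t)\le R_\infty,
\]
and we call $\rho_t=\eta_u(t)/\eta_l(t)-1$ the \emph{relative gap}.

\begin{algorithm}[htb]
\caption{\textsc{AdaBound} \citep{luo}}
\label{alg}
\textbf{Input:} $x_1\in\F$, $\alpha>0$, $\{\beta_{1t}\}$, $\beta_2\in[0,1)$, $\eta_l$, $\eta_u$
\begin{algorithmic}[1]
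\State $m_0=v_0=0$
\For{$t=1,\dots,T$}
\State $g_t=\nabla f_t(x_t)$
\State $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$, \quad $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $\hat\eta_t=\mathrm{Clip}(\alpha/\sqrt{v_t},\eta_l(t),\eta_u(t))$, \quad $\eta_t=\hat\eta_t/\sqrt t$
\State $x_{t+1}=\Pi_{\F,\eta_t^{-1}}(x_t-\eta_t\odot m_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
\textbf{The published claim}\quad
The \emph{original hypotheses} require in addition that $\beta_{11}=\beta_1<\sqrt{\beta_2}$, that $\eta_l$ is non-decreasing, that $\eta_u$ is non-increasing with $\eta_u(1)=R_\infty$, and that both have the same limit $\alpha^*$.
Under them, \citet[Theorem~4]{luo} claim that $R_T\le B_T$, where
\[
B_T=\frac{D_\infty^2\sqrt T}{2(1-\beta_1)}\sum_{i=1}^d\hat\eta_{T,i}^{-1}
+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\beta_{1t}\eta_{t,i}^{-1}
+(2\sqrt T-1)\frac{R_\infty G_2^2}{1-\beta_1}.
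\]

\section{The Excess Regret Caused by Slowly Closing Bounds}

We begin by showing why the claim needs a correction.
Let $\rho_t\in(0,1/2]$ be any non-increasing sequence tending to $0$.
Take $\F=[-2,2]$, $\eta_l(t)=1$, $\eta_u(t)=1+\rho_t$ and
\[
f_t(x)=\begin{cases}2(1+\rho_t)x,&\text{if $3$ divides $t$;}\\ -x,&\text{otherwise.}\end{cases}
\]
The three slopes of each period have a positive sum, so the learner ought to move left.
However, the large gradient can be made to receive the lower learning rate and the small gradients the upper one.
This cancels the drift to the left.

\begin{theorem}
\label{thm:example}
Run Algorithm~\ref{alg} on this problem with $x_1=0$, $\alpha=\sqrt3$, $\beta_{1t}=\beta_1=0$ and $\beta_2=1/24$.
The original hypotheses hold, and whenever $3$ divides $T$,
\[
R_T\ge4\sum_{k=1}^{T/3}\rho_{3k}\ge\frac43\Big(\sum_{t=1}^T\rho_t-1\Big),
\qquad\text{whereas}\qquad B_T\le35\sqrt T.
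\]
\end{theorem}

All proofs appear in the appendix.
The choice $\rho_t=t^{-1/4}/2$ gives $R_T\ge\frac23T^{3/4}$, so even the rate $O(\sqrt T)$ fails.

\begin{remark}
Three-periodic linear losses go back to \citet{reddi}, and \citet{heilman} use a slope slightly above $2$ against \textsc{Adam}.
The first counterexample to the published claim is that of \citet{savarese}.
His bound functions depend on the horizon, and he leaves open whether general bound functions guarantee a rate of $O(\sqrt T)$.
Theorem~\ref{thm:example} shows that they do not.
\end{remark}

\section{Regret Analysis with a Convex Split}

We now turn to upper bounds.
The key step is the following identity, in which $b=\beta_{1t}$:
\begin{equation}
\label{eq:split}
x_t-x^*-\eta_t\odot m_t
=(1-b)\Big(\frac{x_t-x^*}{1-b}-\eta_t\odot g_t\Big)+b\,\big(-\eta_t\odot m_{t-1}\big).
\end{equation}
All of $x_t-x^*$ has been placed with the current gradient.
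When we apply the convex function $\|\cdot\|^2_{\eta_t^{-1}}$, the only cross term is $-2\langle g_t,x_t-x^*\rangle$.
This is the term that controls the regret, and its coefficient does not depend on $b$.

Our bounds are stated in terms of
\[
A_T=\frac{D_\infty^2\sqrt T}{2}\sum_{i=1}^d\hat\eta_{T,i}^{-1}
+\frac{D_\infty^2}{2}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}}{1-\beta_{1t}}\eta_{t,i}^{-1}
+(2\sqrt T-1)\frac{R_\infty G_2^2}{2}.
\]
Each term of $A_T$ is at most the matching term of $B_T$, and the last is at most half of it. Hence
\begin{equation}
\label{eq:slack}
A_T\le B_T-(2\sqrt T-1)R_\infty G_2^2/2.
\end{equation}

\begin{theorem}
\label{thm:main}
The iterates of Algorithm~\ref{alg} satisfy
\[
R_T\le A_T+E_T,\qquad\text{where}\qquad
E_T=\frac{D_\infty^2}{2}\sum_{t=2}^T\sum_{i=1}^d\big[\eta_{t-1,i}^{-1}-\eta_{t,i}^{-1}\big]_+.
\]
\end{theorem}

Neither the momentum parameters nor the bound functions need be monotone, and no relation between $\beta_1$ and $\beta_2$ is required.
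The first corollary is the published inequality under the property that its proof takes for granted.
The second is the corrected theorem of \citet[Theorem~3]{savarese}.

\begin{corollary}
\label{cor:monotone}
If $\eta_{t,i}\le\eta_{t-1,i}$ for all $i$ and $2\le t\le T$, then $R_T\le B_T$.
\end{corollary}

\begin{corollary}
\label{cor:savarese}
If $M\ge0$ and $\frac{t}{\eta_l(t)}-\frac{t-1}{\eta_u(t-1)}\le M$ for $2\le t\le T$, then
\[
R_T\le\frac{D_\infty^2}{2(1-\beta_1)}\bigg[2dM(\sqrt T-1)+\sum_{i=1}^d\Big(\eta_{1,i}^{-1}+\sum_{t=1}^T\beta_{1t}\eta_{t,i}^{-1}\Big)\bigg]
+(2\sqrt T-1)\frac{R_\infty G_2^2}{1-\beta_1}.
\]
\end{corollary}

The term $E_T$ depends on the run.
Changing only the last step of the proof gives a correction that is known in advance.

\begin{theorem}
\label{thm:gap}
If $\eta_u$ is non-increasing, and in particular under the original hypotheses,
\[
R_T\le A_T+\sqrt d\,D_\infty G_2\sum_{t=1}^T\rho_t.
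\]
\end{theorem}

Together with \eqref{eq:slack}, this yields the following.

\begin{corollary}
If the original hypotheses hold and $\sum_{t\le T}\rho_t=o(\sqrt T)$, then $R_T\le B_T$ for all sufficiently large $T$.
\end{corollary}

The bound functions used by \citet{luo} are $\eta_l(t)=\alpha^*\gamma t/(\gamma t+1)$ and $\eta_u(t)=\alpha^*(\gamma t+1)/(\gamma t)$ with $\gamma>0$.
They have $\rho_t=2/(\gamma t)+1/(\gamma t)^2$, so the correction is $O(\log T)$ and the corollary applies.
More generally, assume the original hypotheses, with $\beta_{1t}=\beta_1/t$ or $\beta_{1t}=\beta_1\lambda^{t-1}$ for some $\lambda\in(0,1)$.
Since $\eta_{t,i}^{-1}\le\sqrt t/\eta_l(1)$, the regret is at most $O(\sqrt T+\sum_{t\le T}\rho_t)$, which is $o(T)$.
By Theorem~\ref{thm:example}, the order of the gap term cannot be lowered in general.
Appendix~\ref{app:ams} treats \textsc{AMSBound}.

It remains to compare our proof with earlier ones.
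Following \citet{reddi}, \citet{luo} expand the square first, divide by $1-\beta_{1t}$, remove a cross term in $m_{t-1}$ by Young's inequality, and bound the resulting momentum sums in two lemmas.
The division puts the varying weights $1/(1-\beta_{1t})$ into the telescoping sum, which causes the error found by \citet{phuong}.
\citet{savarese} imports the argument up to that sum, and then estimates it using $\beta_{1,t+1}\le\beta_{1t}$, a condition absent from his statement.
For \textsc{AMSGrad}, the revised version of \citet{reddi} repairs the same step at the price of larger constants.
\citet{alacaoglu} use another decomposition, which leads to three sums to estimate.
It covers non-increasing schedules and, unlike ours, gives sublinear regret for constant momentum.

With \eqref{eq:split} there is no momentum cross term, no momentum sum and no momentum weight in the telescoping sum.
The other ingredients are standard: the bound $\|m_t\|\le G_2$ and the summation by parts of \citet{zinkevich}.
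That mild increases of the learning rate can be tolerated was already remarked by \citet{reddi}.
We have not seen the split \eqref{eq:split} used in this setting.

\section{Future Work}

Like $B_T$, the quantity $A_T$ is useful only when the momentum decays.
One could try to combine Theorem~\ref{thm:gap} with the method of \citet{alacaoglu} to cover constant momentum.
We also do not know whether the bound functions used by \citet{luo} give $R_T\le B_T$ at every horizon.

\section{Conclusion}

One convexity inequality reduces the regret analysis of \textsc{AdaBound} to that of online gradient descent.
It proves the corrected theorem for all momentum schedules.
It also leads to the term missing from the original statement, the accumulated relative gap between the bounds.

\appendix
\section*{Appendix}

\section{Auxiliary Lemma}

We need one textbook property of projections.

\begin{lemma}
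\label{lem:proj}
If $p=\Pi_{\F,w}(y)$ and $x\in\F$, then $\|p-x\|_w\le\|y-x\|_w$.
\end{lemma}
\begin{proof}
First-order optimality of $p$ along the segment from $p$ to $x$ gives $\langle w\odot(y-p),p-x\rangle\ge0$.
Now expand $\|(y-p)+(p-x)\|_w^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}

\begin{proof}
The original hypotheses hold with $\alpha^*=1$, $D_\infty=4$, $G_2=3$ and $R_\infty\le3/2$.
Since $\hat\eta_T\ge1$, we have $B_T\le8\sqrt T+27\sqrt T$.

By induction, $v_t\le9$.
If $3\nmid t$, then $v_t\le(9+23)/24=4/3$, so $\alpha/\sqrt{v_t}\ge3/2$ and $\hat\eta_t=1+\rho_t$.
If $3\mid t$, then $v_t\ge4\cdot23/24>\alpha^2$, so $\hat\eta_t=1$.
Put $s_t=(1+\rho_t)/\sqrt t$, a decreasing sequence.
Before projection, the iterate moves by $+s_t$ in the first case and by $-2s_t$ in the second.

Let $3\mid t$ and suppose that $x_{t-2}\ge0$, which is true for $t=3$.
Since $2s_t\le\sqrt3<2$,
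\[
x_{t-2}\le x_{t-1}\le x_t,\qquad x_t=\min(2,\,x_{t-2}+s_{t-2}+s_{t-1})\ge2s_t.
\]
Thus $x_{t+1}=x_t-2s_t\ge0$, and by induction these relations hold in every period.
In the period ending at $t$, the learner pays $2(1+\rho_t)x_t-x_{t-1}-x_{t-2}\ge0$, while the point $-2$ pays $-4\rho_t$.
This gives the first lower bound.
The second follows from $3\rho_{3k}\ge\rho_{3k}+\rho_{3k+1}+\rho_{3k+2}$ and $\rho_1+\rho_2\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $e_t=x_t-x^*$, $w_t=\eta_t^{-1}$, $w_0=0$ and $\|\cdot\|_t=\|\cdot\|_{w_t}$.
Every $m_t$ is a convex combination of $0$ and gradients, so $\|m_t\|\le G_2$.
Hence $\|\eta_t\odot z\|_t^2=\sum_i\eta_{t,i}z_i^2\le R_\infty G_2^2/\sqrt t$ for both $z=g_t$ and $z=m_{t-1}$.
With $b=\beta_{1t}$,
\begin{align*}
\|e_{t+1}\|_t^2\le\|e_t-\eta_t\odot m_t\|_t^2
&\le(1-b)\Big\|\frac{e_t}{1-b}-\eta_t\odot g_t\Big\|_t^2+b\,\|\eta_t\odot m_{t-1}\|_t^2\\
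&\le\Big(1+\frac{b}{1-b}\Big)\|e_t\|_t^2-2\langle g_t,e_t\rangle+\frac{R_\infty G_2^2}{\sqrt t}.
\end{align*}
The three steps are Lemma~\ref{lem:proj}, convexity of $\|\cdot\|_t^2$ applied to \eqref{eq:split}, and expansion of the square.
Sum over $t$, using $f_t(x_t)-f_t(x^*)\le\langle g_t,e_t\rangle$, $|e_{t,i}|\le D_\infty$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$:
\begin{equation}
\label{eq:sum}
2R_T\le\underbrace{\sum_{t=1}^T\big(\|e_t\|_t^2-\|e_{t+1}\|_t^2\big)}_{S}
+D_\infty^2\sum_{t,i}\frac{\beta_{1t}}{1-\beta_{1t}}w_{t,i}+(2\sqrt T-1)R_\infty G_2^2.
\end{equation}
Finally, regroup $S$, drop $-\|e_{T+1}\|_T^2$, and use $[a]_+=a+[-a]_+$:
\begin{equation}
\label{eq:abel}
S\le\sum_{t,i}(w_{t,i}-w_{t-1,i})e_{t,i}^2
\le D_\infty^2\sum_{t,i}[w_{t,i}-w_{t-1,i}]_+
=D_\infty^2\sum_i w_{T,i}+2E_T.
\end{equation}
As $w_T=\sqrt T\,\hat\eta_T^{-1}$, this is the claim.
\end{proof}

\begin{proof}[Proof of the corollaries]
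In Corollary~\ref{cor:monotone} we have $E_T=0$.
In Corollary~\ref{cor:savarese}, for $t\ge2$,
\[
w_{t,i}-w_{t-1,i}\le\frac{\sqrt t}{\eta_l(t)}-\frac{\sqrt{t-1}}{\eta_u(t-1)}\le\frac{M}{\sqrt t},
\]
because $\sqrt{t-1}\ge(t-1)/\sqrt t$. This estimate is Savarese's.
The sum of positive parts in \eqref{eq:abel} is therefore at most $\sum_iw_{1,i}+2dM(\sqrt T-1)$.
Insert this in \eqref{eq:sum} and use $1\le1/(1-\beta_{1t})\le1/(1-\beta_1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
We bound $S$ in \eqref{eq:sum} differently.
The scalars $u_t=\sqrt t/\eta_u(t)$ are non-decreasing, and $0\le w_{t,i}-u_t\le\rho_tu_t$.
Let $\delta_t=x_{t+1}-x_t$.
Lemma~\ref{lem:proj} with $x=x_t$ gives
\[
u_t\|\delta_t\|^2\le\|\delta_t\|_t^2\le\|\eta_t\odot m_t\|_t^2\le G_2^2/u_t,
\]
so $u_t\sum_i|\delta_{t,i}|\le\sqrt d\,G_2$.
Also $|e_{t,i}^2-e_{t+1,i}^2|\le2D_\infty|\delta_{t,i}|$.
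Writing $w_{t,i}=u_t+(w_{t,i}-u_t)$, we obtain
\[
\|e_t\|_t^2-\|e_{t+1}\|_t^2\le u_t\big(\|e_t\|^2-\|e_{t+1}\|^2\big)+2\sqrt d\,D_\infty G_2\,\rho_t.
\]
With $u_0=0$, the first terms on the right sum to at most
\[
\sum_{t=1}^T(u_t-u_{t-1})\|e_t\|^2\le dD_\infty^2u_T\le D_\infty^2\sum_iw_{T,i}.
\]
Substitution in \eqref{eq:sum} gives the theorem.
\end{proof}

\section{\textsc{AMSBound}}
\label{app:ams}

\textsc{AMSBound} is Algorithm~\ref{alg} with $\hat v_t=\max(v_1,\dots,v_t)$ in place of $v_t$ in the clipping step.
Appendices~\ref{app:main} and~\ref{app:gap} use nothing about $\hat\eta_{t,i}$ except that it lies in $[\eta_l(t),\eta_u(t)]$.
Theorems~\ref{thm:main} and~\ref{thm:gap} and their corollaries therefore hold for \textsc{AMSBound} too.
Here the correction is $O(\sqrt T)$ however slowly the gap closes.

\begin{theorem}
If $\eta_l$ is non-decreasing and $\eta_u$ is non-increasing, then \textsc{AMSBound} satisfies
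\[
R_T\le A_T+\frac{dD_\infty^2\sqrt T}{2}\Big(\frac1{\eta_l(1)}-\frac1{\eta_l(T)}\Big).
\]
\end{theorem}
\begin{proof}
Fix $i$.
We have $\hat\eta_{t,i}^{-1}=\min(a_t,c_t)$, where $a_t=\max(\sqrt{\hat v_{t,i}}/\alpha,\,1/\eta_u(t))$ is non-decreasing and $c_t=1/\eta_l(t)$ is non-increasing.
Hence, for $2\le t\le T$,
\[
\big[\eta_{t-1,i}^{-1}-\eta_{t,i}^{-1}\big]_+\le\sqrt t\,\big[\hat\eta_{t-1,i}^{-1}-\hat\eta_{t,i}^{-1}\big]_+\le\sqrt T\,(c_{t-1}-c_t).
\]
Summing over $t$ and $i$ bounds $E_T$ as required.
\end{proof}

\end{document}
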